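# The Price of Symmetry in Conformalized Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal tests are simplest when the score treats calibration and test points symmetrically, since the Benjamini–Hochberg procedure then controls the false discovery rate without correction. We ask how much accuracy this symmetry costs. The price of a class of procedures is the smallest factor within which it can match the risk of any detector, valid or not, on the same data and under all distributions at once. We determine this price up to universal constants. With $k$ non-nulls in a large test sample and level $\alpha$, it is of order $\{1+1/(\alpha k)\}^k\approx e^{1/\alpha}$ for joint-symmetric scores, whatever the data split. For calibration-symmetric scores that calibrate on all labelled nulls it is of order $1/\alpha$, which no distribution-free procedure can improve. If $k$ is known only within a factor $\kappa$, the two prices become roughly $e^{\kappa/\alpha}$ and $\kappa/\alpha$, while a new rule based on support points keeps the price $1/\alpha$.

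## 1 Introduction

Conformalized multiple testing turns the output of a learning algorithm into discoveries with a finite-sample error guarantee. The guarantee is obtained by restricting how the algorithm may look at the data. This paper measures what those restrictions cost.

We observe labelled nulls $X_i$, $i\in\mathcal L_0=\{1,\dots,n\}$, and test points $X_j$, $j\in\mathcal U=\{n+1,\dots,N\}$, where $N=n+m$. A set $\mathcal D_1$ of labelled non-nulls may also be available. Unobserved labels $Y_j$ divide $\mathcal U$ into nulls $\mathcal H_0$ and non-nulls $\mathcal H_1$. A rejection set $\mathcal R\subseteq\mathcal U$ should control the false discovery rate,
$$\mathrm{FDR}=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_0|}{1\vee|\mathcal R|}\right]\le\alpha,$$
and have large power $\mathbb E[|\mathcal R\cap\mathcal H_1|/(1\vee|\mathcal H_1|)]$.

The ECOT framework of Huo et al. (2025) sorts conformal procedures by the symmetry of their scores. A *joint-symmetric* score cannot tell calibration points from test points, and is used directly with the procedure of Benjamini and Hochberg (1995), BH for short. Split conformal testing (Bates et al., 2023), AdaDetect (Marandon et al., 2024) and ECOT-bi are of this kind. A *calibration-symmetric* score pools only one test point at a time with the calibration set, and needs conditional calibration (Fithian and Lei, 2022). An arbitrary score also needs full permutation.

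Huo et al. recommend imposing one of the two symmetries to save computation, and regard the statistical cost as mild. But is this hierarchy only computational? How close can the best procedure at each level come to a detector that obeys no restriction at all?

### 1.1 Preview of contributions

Suppose that the number of non-nulls lies between $k_0$ and $k_1=\kappa k_0$.

(i) **The price of each symmetry.** Joint symmetry multiplies the attainable risk by a factor of order $\{1+1/(\alpha k_0)\}^{k_1}$ in the worst case. For calibration symmetry the factor is of order $\kappa/\alpha$, and full permutation improves this by at most a constant. Distribution-free validity itself costs order $1/\alpha$.

(ii) **An order-optimal rule.** A new rule attains the price $1/\alpha$ for every $\kappa$, with neither splitting nor pruning. As a result, every detector has a valid counterpart that uses the same data and has the same risk up to a factor $O(1/\alpha)$. No stability or complexity condition is needed.

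(iii) **A separation at ordinary sample sizes.** In a model with independent observations, $n=400$, $m=1000$ and $\alpha=0.1$, a calibration-symmetric procedure has power above $0.93$. Every joint-symmetric procedure has power below $0.05$.

### 1.2 Related work

Mary and Roquain (2022) determine how many nulls are needed to mimic BH with a fixed score. Hennhöfer and Preisach (2026) give power ceilings for split conformal BH. Marandon et al. (2024) prove oracle power for AdaDetect, using a data split together with complexity or consistency conditions on the learner. Our upper bounds need none of these, and our lower bounds cover all learners.

The closest comparison is by Chakraborty et al. (2026), who compute the asymptotic power of masking methods in a normal means model. There, well-tuned masking loses little. We show that in the worst case it loses a factor exponential in $1/\alpha$. Lee et al. (2026) interpolate between the two symmetries using blocks of test points, and leave the resulting trade-off in power to future work.

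Several ingredients are borrowed. Counting support points goes back to Gammerman et al. (1998) and to scenario optimisation (Calafiore and Campi, 2005; Campi and Garatti, 2018). Our validity proof checks the conditional calibration inequality of Fithian and Lei (2022). We couple posterior draws by shared exponential variables, as in Li and Anantharam (2021), and the factor two lost by a posterior draw is the argument of Cover and Hart (1967). Luo et al. (2022) observed that knockoffs leave part of the error budget unspent, and a similar effect drives Section 4.

### 1.3 Organisation of the paper

Section 2 defines the price and states the main theorem. Section 3 constructs the procedures and gives finite-sample bounds. Section 4 contains the example with independent data, and Section 5 lists limitations. All proofs are in the Appendix.

## 2 The price of a class of procedures

**Assumption 1** (Data exchangeability). Given $\mathcal H_1$, $(X_j:j\in\mathcal H_1)$ and $\mathcal D_1$, the variables $(X_i:i\in\mathcal L_0\cup\mathcal H_0)$ are exchangeable.

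A *detector* is any measurable, possibly randomised, map from the data to subsets of $\mathcal U$. We attach an independent uniform tag to each observation, so that all observations are distinct. Scores may use the tags and an independent seed. The sample space is assumed infinite.

For finite sets, put
$$d(A,B)=1-\frac{|A\cap B|}{|A|\vee|B|},\qquad d(\emptyset,\emptyset)=0 .$$
This is the total variation distance between the uniform laws on $A$ and $B$, with $\emptyset$ represented by an extra point, so it is a metric. The loss $d(\mathcal R,\mathcal H_1)$ is the larger of the false discovery proportion and the fraction of non-nulls missed. Hence
$$\mathrm{Risk}_P(\mathcal R)=\mathbb E_P\,d(\mathcal R,\mathcal H_1)$$
is within a factor two of the usual criterion $\mathrm{FDR}+1-\text{power}$ (Rabinovich et al., 2020).

Let $\mathcal P(k_0,k_1)$ contain the distributions that satisfy Assumption 1, are invariant under permuting the test pairs $(X_j,Y_j)$, and have $k_0\le|\mathcal H_1|\le k_1$.

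**Definition 1** (Price). The price $\rho(\mathfrak F)$ of a class $\mathfrak F$ is the infimum of all $\rho$ with the following property. For every detector $\mathcal A$ there is $\mathcal R\in\mathfrak F$ such that
$$\mathrm{Risk}_P(\mathcal R)\le\rho\,\mathrm{Risk}_P(\mathcal A)\quad\text{for all }P\in\mathcal P(k_0,k_1).$$

The detector $\mathcal A$ need not control any error rate. It may, for example, be the Bayes rule of a correctly specified model.

### 2.1 The classes

**Valid procedures.** The class $\mathfrak V$ contains all detectors with $\mathrm{FDR}\le\alpha$ under every distribution satisfying Assumption 1, whatever the number of non-nulls.

**ECOT.** The class $\mathfrak E$ contains the ECOT procedures with arbitrary scores and calibration set $\mathcal L_0$, the choice that Huo et al. advocate. Such a procedure computes a permutation p-value $p_j$ and an auxiliary count $r_j\ge1$, and forms $\mathcal R^{\rm init}=\{j:p_j\le\alpha r_j/m\}$. It returns this set if $|\mathcal R^{\rm init}|\ge r_j$ for all its members, and prunes it at random otherwise.

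Let $\Psi_j$ consist of the unordered set $\{X_i:i\in\mathcal L_0\cup\{j\}\}$, the remaining data and the seed. Theorem 1 of Huo et al. and its proof show that $\mathfrak E\subseteq\mathfrak V$, that $r_j$ is a function of $\Psi_j$, and that for null $j$,
$$\Pr(j\in\mathcal R\mid\Psi_j)\le\frac{\alpha r_j}{m},\qquad \mathbb E\left[\frac{\mathbb I\{j\in\mathcal R\}}{1\vee|\mathcal R|}\,\Big|\,\text{data, seed}\right]\le\frac1{r_j}.\tag{1}$$

The subclass $\mathfrak C\subseteq\mathfrak E$ uses calibration-symmetric scores, meaning that the function $S^{(j)}$ depends only on $\Psi_j$. In that case
$$p_j=\frac1{n+1}\sum_{i\in\mathcal L_0\cup\{j\}}\mathbb I\{S^{(j)}(X_j)\le S^{(j)}(X_i)\}.$$
The count $r_j$ is the number of BH rejections among modified p-values $\tilde p^{(j)}_\ell$. For $\ell\ne j$ these replace $S^{(j)}(X_j)$ on the left of the inequality by $S^{(j)}(X_\ell)$, and $\tilde p^{(j)}_j=0$.

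**Joint-symmetric procedures.** A member of $\mathfrak J$ picks any $\mathcal C\subseteq\mathcal L_0$ independently of the data. It computes scores $(S_i:i\in\mathcal C\cup\mathcal U)$ such that permuting these observations permutes their scores. It then applies BH at level $\alpha$ to
$$p_j=\frac{1+|\{i\in\mathcal C:S_i\ge S_j\}|}{|\mathcal C|+1}.$$
The scores may use the other labelled data freely. This class includes the joint-symmetric, purified ECOT-bi and jackknife-type procedures of Huo et al.

### 2.2 Main result

**Theorem 1.** Fix $\alpha\in(0,1)$ and integers $1\le k_0\le k_1$. Put
$$\kappa=\frac{k_1}{k_0},\qquad\Lambda=\Big(1+\frac1{\alpha k_0}\Big)^{k_1}.$$
Let $m\to\infty$ and $n/m\to\infty$, with $n=m^{1+o(1)}$. Then, up to $o(1)$ terms,

(i) $\dfrac1{2\alpha}\le\rho(\mathfrak V)\le2+\dfrac2\alpha$;

(ii) $\dfrac\kappa{2\alpha}\le\rho(\mathfrak E)\le\rho(\mathfrak C)\le2+\dfrac{2\kappa}\alpha$;

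(iii) $\dfrac\Lambda{16}\le\rho(\mathfrak J)\le2\Lambda$.

Note that $\Lambda\to e^{\kappa/\alpha}$ as $k_0\to\infty$ with $\kappa$ fixed. For $\alpha=0.1$ and $k_0=k_1=50$, calibration symmetry costs at most $22$, and joint symmetry costs more than $500$. For $k_0=25$ and $k_1=50$, the figures are $42$ and more than $10^6$.

The intuition for (iii) is as follows. To reject as few as $k_0$ hypotheses, BH needs about $c=m/(\alpha k_0)$ calibration points, and the score is not told that these points are null. That knowledge would have refuted a wrong guess of $k_1$ non-nulls, except with probability about $(1+c/m)^{-k_1}=1/\Lambda$. The score therefore faces $\Lambda$ times as many wrong guesses as an unrestricted detector.

## 3 New approach: calibration by support points

Number the observations in $\mathcal L_0\cup\mathcal U$ by increasing tag, and identify them with $[N]=\{1,\dots,N\}$. Let $W$ consist of this pooled sample and $\mathcal D_1$. Let $L\subseteq[N]$ be the set of labelled nulls in the new numbering. Thus $W$ does not record $L$.

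A *list* is an ordered family of distinct non-empty subsets of $[N]$, computed from $W$ and the seed. Each entry is a guess of the set of non-nulls. We write $\prec$ for the order, and $\hat H(T)$ for the first entry disjoint from a set $T$.

> **Algorithm 1: conformal testing with support points**
>
> *Input:* the data, a level $\alpha$ and a list.
>
> 1. **Candidate.** Let $\hat H=\hat H(L)$. If there is no such entry, reject nothing.
> 2. **Support points.** For $i\in L$, let $\Phi_i=\max\{1/|H|:H\prec\hat H,\ H\cap L=\{i\}\}$, with $\max\emptyset=0$.
> 3. **Testing.** Reject all of $\hat H$ if
> $$\frac m{n+1}\Big(\frac1{|\hat H|}+\sum_{i\in L}\Phi_i\Big)\le\alpha,\tag{2}$$
> and reject nothing otherwise.

We have $\Phi_i>0$ exactly when forgetting the label of $i$ would change the candidate. Call such $i$ a *support point*, and let $s$ be their number. All labelled nulls help to choose $\hat H$, but only the support points are charged in (2).

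**Theorem 2.** Under Assumption 1, Algorithm 1 has $\mathrm{FDR}\le\alpha\,\mathbb E|\mathcal H_0|/m$ for every list.

### 3.1 Symmetric implementations

The same list yields a procedure in each symmetry class.

**Proposition 1.** Fix a way of computing the list.

(i) For each $r\in[m]$ there is a procedure in $\mathfrak C$ that returns $\hat H(L)$ whenever $|\hat H(L)|\ge r$ and $(1+s)/(n+1)\le\alpha r/m$.

(ii) Let $C\subseteq L$ be the first $c$ labelled nulls in their original order, and let $T=L\setminus C$. There is a procedure in $\mathfrak J$ that returns $\hat H(L)$ whenever $\hat H(T)\cap C=\emptyset$ and $1/(c+1)\le\alpha|\hat H(T)|/m$.

### 3.2 Comparison with an arbitrary detector

**Theorem 3.** Suppose $m/\{\alpha(n+1)\}<k_0\le k_1<m/2$, and put
$$\gamma=\Big(1-\frac{2k_1}m\Big)\Big(1-\frac m{\alpha(n+1)k_0}\Big),\qquad\Lambda_m=\Big(1+\frac1{\alpha k_0(1-2k_1/m)}\Big)^{k_1}.$$
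Then
$$\rho(\mathfrak V)\le2+\frac2{\alpha\gamma},\qquad\rho(\mathfrak C)\le2+\frac{2\kappa}{\alpha\gamma},\qquad\rho(\mathfrak J)\le2\Lambda_m .$$
The bounds are achieved by Algorithm 1 and the two procedures of Proposition 1, with suitable random lists.

The lower limit on $k_0$ is the resolution limit of conformal p-values, which are never smaller than $1/(n+1)$. Once $\gamma$ is bounded away from zero, Theorem 3 gives a precise meaning to full data efficiency. Any rate of convergence that some detector attains over a subset of $\mathcal P(k_0,k_1)$ is also attained by a distribution-free procedure, without a single extra observation.

### 3.3 Weak signals

When the non-nulls cannot be recovered, the natural goal is to reject the test points in an unknown region $D$, such as a likelihood ratio region. Put $\mathcal G_D=\{j\in\mathcal U:X_j\in D\}$ and
$$\widehat{\mathrm{FDP}}(D)=\frac m{n+1}\cdot\frac{1+|\{i\in\mathcal L_0:X_i\in D\}|}{|\mathcal G_D|},$$
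with $1/0=\infty$.

For this goal, let the list consist of pairs $\omega=(H,G)$ of possibly empty subsets of $[N]$. Here $H$ guesses the non-nulls and $G$ guesses the pooled points in $D$. Let $\hat\omega=(\hat H,\hat G)$ be the first pair with $H\cap L=\emptyset$, and put
$$\Phi_i=\max\Big\{\frac{\mathbb I\{i\in G\}}{1\vee|G\setminus L|}:(H,G)\preceq\hat\omega,\ H\cap L\subseteq\{i\}\Big\}.$$
The *pair rule* rejects $\hat G\setminus L$ if (2) holds with $|\hat G\setminus L|$ in place of $|\hat H|$, and rejects nothing otherwise.

**Theorem 4.** The pair rule satisfies the FDR bound of Theorem 2. Let $0<a<\alpha$ and $k_1<m/2$. For every detector $\mathcal A$ there is a random list such that, for all $P\in\mathcal P(0,k_1)$ and all measurable $D$,
$$\mathbb E\,d(\mathcal R,\mathcal G_D)\le\Big\{2+\frac6{(\alpha-a)(1-2k_1/m)}\Big\}\mathbb E\,d(\mathcal A,\mathcal G_D)+\Pr\{\widehat{\mathrm{FDP}}(D)>a\}.$$

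The last term concerns one fixed region, so it involves no learning. Consider independent data with null law $F_0$ and test law $F$. The term vanishes if $(n\wedge m)F(D)\to\infty$ and $\limsup F_0(D)/F(D)<a$. So if any method finds such a region consistently, a valid procedure finds it from the same data.

## 4 A numerical illustration with independent data

Let $X\in\{0,1\}^J$. One unknown feature $\theta$ equals the label $Y$. All other features are independent Bernoulli$(\epsilon)$ noise. Observations are independent, the test labels are Bernoulli$(\epsilon)$, and $\mathcal D_1$ is empty.

For the list, take the sets $H_l$ of pooled points that carry feature $l$, in the order $l=1,\dots,J$. Omit empty sets and repetitions.

**Theorem 5.** Let $n+1\ge1/\alpha$, and put
$$\lambda=J(1-\epsilon)^n,\qquad r=\Big\lceil\frac m{\alpha(n+1)}\Big\rceil,\qquad\eta=\max_{1/\alpha-1\le c\le n}\Big(1+\frac cm\Big)^{-m/\{\alpha(c+1)\}}.$$
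Suppose $2e\eta<\alpha$. On average over $\theta\in[J]$, the following hold.

(i) The procedure of Proposition 1(i) returns exactly $\mathcal H_1$ with probability at least
$$1-\frac\lambda2\Big(1+\frac{n\epsilon}{1-\epsilon}\Big)-\Pr\{\mathrm{Bin}(m,\epsilon)<r\}.$$

(ii) Every procedure in $\mathfrak J$ has power at most
$$\frac\lambda2+\frac{\eta}{\lambda(1-2e\eta/\alpha)}.$$

Take $n=400$, $m=1000$, $\epsilon=0.05$ and $\alpha=0.1$, as in the real-data experiments of Huo et al., and let $J=5\times10^6$. Then $0.00614<\lambda<0.00615$ and $r=25$. Chernoff's bound puts the binomial tail below $0.0012$. The inequality $\log(1+x)\ge2x/(2+x)$ gives $\eta\le e^{-10/1.203}<2.46\times10^{-4}$. The theorem therefore yields:

| Procedure | Power |
|---|---|
| Calibration-symmetric ECOT with the list above | $>0.93$ |
| Any joint-symmetric score, with any split | $<0.05$ |

**Remark 1.** Part (ii) also covers interactive procedures in the style of BONuS (Yang et al., 2021). These reveal, in an adaptively chosen order, which points of $\mathcal C\cup\mathcal U$ are calibration points. They reject the $u$ test points still hidden only if the number $v$ of hidden calibration points satisfies $(v+1)/(|\mathcal C|+1)\le\alpha u/m$.

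## 5 Concluding remarks

The two symmetries are statistically different. Calibration symmetry loses at most a constant factor in price relative to full permutation, whereas joint symmetry loses an exponential factor. These are worst-case statements, and they are compatible with small losses in regular models.

The results have three limitations.

First, Algorithm 1 needs only one pass through an explicit list, but the lists in Theorems 3 and 4 come from exponentially large linear programmes. Those theorems establish what is attainable, and do not give an efficient conversion.

Second, the lower bounds use no labelled non-nulls, and those of Theorem 1 use exchangeable finite populations. The bounds for $\mathfrak J$ do not cover estimation of the null proportion or aggregation over many splits (Bashari et al., 2023).

Third, if ECOT may calibrate on a proper subset of $\mathcal L_0$, Theorem 1 places its price between $1/(2\alpha)$ and $2+2\kappa/\alpha$. We have not determined its order for large $\kappa$.

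## A Technical details

Throughout, $\beta=\alpha(n+1)/m$, and $(x)_k$ is the falling factorial.

### A.1 Auxiliary lemmas

**Lemma A.1.** Let $P\in\mathcal P(0,k_1)$, and let $H\subseteq[N]$ be the set of non-nulls. Given $(W,H)$, the set $L$ is uniform among the $n$-subsets of $[N]\setminus H$. The law of a detector's output given $(W,H,L)$ depends only on $(W,L)$, and not on $P$.

**Proof.** Given $(W,H)$, only the assignment of pooled points to indices is random, and it must place $H$ in the test sample. Its law is invariant under permuting the test indices and under permuting the indices of the nulls. These operations connect any two admissible assignments. The assignment is therefore uniform, which gives both claims. ∎

For the next three lemmas, fix $W$ and $k_1<m/2$. Let $\Omega$ be one of two families:

- all pairs $\omega=(H,G)$ with $|H|\le k_1$;
- all sets $H$ with $k_0\le|H|\le k_1$, each identified with the pair $(H,H)$.

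Write $\omega\sim T$ if $H\cap T=\emptyset$. For a distribution $\mu$ on $\Omega$ with full support, and for $|T|\le n$, put
$$w(\omega)=\mu(\omega)\Big/\binom{N-|H|}n,\qquad Z(T)=\sum_{\omega\sim T}w(\omega),$$
$$\Gamma(T)=\frac1{Z(T)}\sum_{\omega,\omega'\sim T}w(\omega)w(\omega')\,d(G\setminus T,G'\setminus T).$$
The function $Z$ is positive and does not increase when $T$ grows.

In the *$\mu$-experiment*, we draw $\omega$ from $\mu$, and then draw $L$ uniformly among the $n$-sets avoiding $H$. The pair $(\omega,L)$ has probability $w(\omega)\mathbb I\{\omega\sim L\}$, so $L$ has probability $Z(L)$. Let $\delta=\mathbb E\,d(\mathcal A,G\setminus L)$.

Independently, sort $\Omega$ by increasing values of independent exponential variables with rates $w(\omega)$. Let $\hat\omega(T)$ be the first entry with $\omega\sim T$. It equals a given $\omega\sim T$ with probability $w(\omega)/Z(T)$.

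**Lemma A.2.** The pairs $(\hat\omega(L),L)$ and $(\omega,L)$ have the same law. Moreover,
$$\mathbb E\,d(\hat G\setminus L,G\setminus L)=\sum_{|L|=n}\Gamma(L)\le2\delta,\qquad\sum_{|T|=n-1}\Gamma(T)\le\frac{2n\delta}{m-2k_1}.$$

**Proof.** Given $L$, the variables $\omega$ and $\hat\omega(L)$ are independent, identically distributed, and independent of the output of $\mathcal A$. This gives the equality in law and the identity. The triangle inequality through $\mathcal A$ gives the bound $2\delta$.

Next, let $A\ne A'$ be sets with $|A|\ge|A'|$. Then $d(A,A')=|A\setminus A'|/|A|$, and
$$d(A\setminus\{i\},A'\setminus\{i\})\ge\frac{|A\setminus A'|-\mathbb I\{i\in A\setminus A'\}}{|A|}.$$
Summing over $i$ in any set $I$ gives at least $(|I|-1)\,d(A,A')$.

For $|T|=n-1$, apply this to $G\setminus T$ and $G'\setminus T$, with $I=[N]\setminus(T\cup H\cup H')$. Since $|I|\ge m+1-2k_1$ and $Z(T\cup\{i\})\le Z(T)$,
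$$\sum_{i\notin T}\Gamma(T\cup\{i\})\ge(m-2k_1)\Gamma(T).$$
Now sum over $T$. Each $n$-set appears $n$ times on the left. ∎

**Lemma A.3.** Fix $T\subset L$ and a function $\phi\ge0$ on $\Omega$. Let $\Phi=\max\{\phi(\omega):\omega\sim T,\ \omega\preceq\hat\omega(L)\}$. Then
$$Z(L)\,\mathbb E[\Phi-\phi(\hat\omega(L))]\le\frac1{2Z(T)}\sum_{\omega,\omega'\sim T}w(\omega)w(\omega')|\phi(\omega)-\phi(\omega')|.$$

**Proof.** Fix $y\ge0$. Let $u$ be the total weight of $\{\omega\sim L:\phi\le y\}$, and let $v$ be that of $\{\omega\sim T:\omega\not\sim L,\ \phi>y\}$.

No entry before $\hat\omega(L)$ satisfies $\omega\sim L$. Also, the location and the value of the minimum of independent exponentials are independent. Hence
$$Z(L)\Pr\{\phi(\hat\omega(L))\le y<\Phi\}=\frac{uv}{v+Z(L)}\le\frac{uv}{u+v}\le\frac{u'v'}{Z(T)},$$
with $0/0=0$. Here $u'\ge u$ and $v'\ge v$ are the weights of $\{\omega\sim T:\phi\le y\}$ and $\{\omega\sim T:\phi>y\}$. The last step uses $u'+v'=Z(T)$ and the monotonicity of $uv/(u+v)$ in both arguments. Integrating over $y$ proves the claim. ∎

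**Lemma A.4.** Let $\ell(\prec,\omega)$ and $b(\omega)$ be real numbers, where $\prec$ ranges over the orders of $\Omega$. Suppose that for every $\mu$ with full support, some random order satisfies $\sum_\omega\mu(\omega)\mathbb E\,\ell(\prec,\omega)\le\sum_\omega\mu(\omega)b(\omega)$. Then a single random order satisfies $\mathbb E\,\ell(\prec,\omega)\le b(\omega)$ for all $\omega$. Its law can be chosen as a Borel function of $b$.

**Proof.** By continuity, $\min_\prec\sum_\omega\mu(\omega)\{\ell(\prec,\omega)-b(\omega)\}\le0$ for every $\mu$. Von Neumann's minimax theorem for finite games gives the random order. The feasible laws form a compact polytope, whose lexicographically smallest point is a Borel function of $b$. ∎

### A.2 Proof of Theorem 1

The upper bounds follow from Theorem 3, since $\gamma\to1$ and $\Lambda_m\to\Lambda$.

For the lower bounds, fix a population of $N$ distinct points. Under $P_0$ they are assigned to the indices uniformly at random, and all are null.

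Mark $J$ disjoint *blocks* of size $k\in\{k_0,k_1\}$. For a block $A$, let $E_A$ be the event that $A$ lies in the test sample, and put $g=P_0(E_A)=(m)_k/(N)_k$. Let $P_A$ be $P_0(\cdot\mid E_A)$, with the points of $A$ declared non-null. Then $P_A\in\mathcal P(k_0,k_1)$.

We have $g\to0$ and $1/g=m^{o(1)}$. So $\lambda=Jg$ can be made to approach any positive limit from above, with $Jk=o(N)$.

Let $\mathcal A$ return the first block that lies in the test sample. Under $P_A$, each other block does so with probability at most $g$. The risk of $\mathcal A$, averaged over the blocks, is therefore at most $\lambda/2$. For any procedure $\mathcal R$, viewed as a set of points, the average risk $\bar R$ satisfies
$$1-\bar R=\frac1\lambda\,\mathbb E_0\sum_A\mathbb I\{E_A\}\frac{|\mathcal R\cap A|}{|\mathcal R|\vee k}.\tag{3}$$

**(i) Valid procedures.** The blocks are disjoint, so the sum in (3) is at most $\mathbb I\{\mathcal R\ne\emptyset\}$. Validity under $P_0$ gives $1-\bar R\le\alpha/\lambda$. Let $\lambda\to2\alpha$. Then $\bar R\ge1/2$, while $\mathcal A$ has average risk at most $\alpha+o(1)$.

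**(ii) ECOT.** Use two disjoint families of blocks, indexed by $t\in\{0,1\}$, with sizes $k_t$ and parameters $\lambda_t$. Let $\lambda_0\to\xi>0$, and let $\lambda_1\to2\alpha/\kappa$ from above. The detector $\mathcal A$ searches family $0$ first. Its average risks on the two families are at most $\lambda_0/2$ and $\lambda_0+\lambda_1/2$.

Let $B_j=\{X_i:i\in\mathcal L_0\cup\{j\}\}$. Let $M_{tj}$ count the blocks of family $t$ that meet $B_j$ in exactly one point. Under $P_0$, a block of size $k$ does so with probability $gk(n+1)/m$. Two given blocks both do so with probability
$$\frac{k^2(m-1)_{2k-2}(n+1)_2}{(N)_{2k}}=(1+o(1))\Big\{\frac{gk(n+1)}m\Big\}^2.$$
The mean $\nu_t=\mathbb E_0M_{tj}=\lambda_tk_t(n+1)/m$ tends to infinity. Hence $\mathbb E_0|M_{tj}/\nu_t-1|\to0$, uniformly in $j$.

Given $\Psi_j$, the point $X_j$ is uniform on $B_j$. So it belongs to a family-$t$ block lying in the test sample with conditional probability $M_{tj}/(n+1)$. Write (3) as a sum over $j$. Use the second inequality of (1) for family $0$, and the first for family $1$. This gives
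$$1-\bar R_0\le\frac1m\sum_j\mathbb E_0\Big[\frac{M_{0j}}{\nu_0}\min\Big(1,\frac{k_0}{r_j}\Big)\Big],\qquad1-\bar R_1\le\frac1m\sum_j\mathbb E_0\min\Big(\frac{M_{1j}}{\nu_1},\frac{\alpha r_j}{\lambda_1k_1}\Big).$$

Now $\alpha r_j/(\lambda_1k_1)\le r_j/(2k_0)$, and $\min(1,1/u)+\min(1,u/2)\le3/2$ for all $u>0$. Thus $\bar R_0+\bar R_1\ge1/2-o(1)$, and
$$\liminf\rho(\mathfrak E)\ge\frac{1/2}{3\xi/2+\alpha/\kappa}.$$
Let $\xi\downarrow0$.

**(iii) Joint-symmetric procedures.** Use one family with $k=k_1$ and $\lambda\to8/\Lambda$. Also take a second population, disjoint from the first, with a single block of size $k_0$. On this population let $\mathcal A$ return that block, so that its risk there is zero.

A procedure in $\mathfrak J$ with a finite risk ratio must then reject exactly $k_0$ points on the second population, almost surely. Since $c=|\mathcal C|$ is independent of the data, it follows that
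$$x:=\frac{c+1}m\ge\frac1{\alpha k_0}\quad\text{almost surely}.$$

Return to the first population. Under $P_0$, condition on the seed, the tags of all points and the training nulls. The scores of the other $m+c$ points are now fixed, and the calibration points form a uniform $c$-subset of them.

If $\mathcal R\ne\emptyset$, then $\mathcal R$ consists of the test points in the level set $Q=\{S\ge\min_{j\in\mathcal R}S_j\}$. The BH condition allows at most $\alpha x|\mathcal R|$ calibration points in $Q$. Hence $|Q|\le(1+\alpha x)|\mathcal R|$.

Suppose $1-d(\mathcal R,A)\ge y>0$. Then $|\mathcal R|\le k/y$ and $|\mathcal R\cap A|\ge yk$. So $A$ has at least $yk$ points in the largest level set of size at most $(1+\alpha x)k/y$. That level set is fixed by the conditioning, and at most $(1+\alpha x)/y^2$ blocks have this many points in it. Each of these blocks lies in the test sample with conditional probability at most $(1+c/m)^{-k}$.

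The product $(1+\alpha x)(1+c/m)^{-k}$ decreases in $c$. It is therefore at most $(2+o(1))/\Lambda$. Changing measure as in (3),
$$\frac1J\sum_AP_A\{1-d(\mathcal R,A)\ge y\}\le\frac{2+o(1)}{\lambda\Lambda y^2}=\frac{1+o(1)}{4y^2}.$$
Since $\int_0^1\min\{1,1/(4y^2)\}\,dy=3/4$, we obtain $\bar R\ge1/4-o(1)$. The average risk of $\mathcal A$ is at most $4/\Lambda+o(1)$, which proves the bound. ∎

### A.3 Proof of Theorem 2

Condition on $\mathcal H_1$, fix a null $j$, and condition on $\Psi_j$. This fixes the list and the set $B$ made of the labelled nulls and test point $j$. The test point is a uniform element $x$ of $B$, and the labelled nulls are $B\setminus\{x\}$.

Let $F$ be the set of $x\in B$ that would be rejected if they were the test point. For $x\in F$, the rejection set is $H_x=\hat H(B\setminus\{x\})$, and $H_x\cap B=\{x\}$.

If $F\neq\emptyset$, choose $x^*\in F$ whose set comes last in the list. Consider the run of the algorithm with $L=B\setminus\{x^*\}$. Every other $x\in F$ has $H_x\prec H_{x^*}$ and $H_x\cap L=\{x\}$, so $\Phi_x\ge1/|H_x|$. This run satisfies (2), and therefore $\sum_{x\in F}1/|H_x|\le\beta$. It follows that
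$$\mathbb E\Big[\frac{\mathbb I\{j\in\mathcal R\}}{1\vee|\mathcal R|}\,\Big|\,\Psi_j,\mathcal H_1\Big]\le\frac\beta{n+1}=\frac\alpha m.$$
Summing over the nulls completes the proof. ∎

### A.4 Proof of Proposition 1

(i) Let the list have $K$ entries, and let $B$ be as in Section A.3. Define $S^{(j)}$ as follows.

- If $x\in B$ and $x\in\hat H(B\setminus\{x\})$, its score is minus the position of that set in the list.
- The first $r-1$ test points other than $j$ have score $0$.
- All other points have score $-K-1$.

This function depends only on $\Psi_j$. Exactly $r$ modified p-values equal $0$ and the others equal $1$, so $r_j=r$.

A test point outside $\hat H(L)$ has $p_j=1$. Now take a test point in $\hat H(L)$, and suppose that $i\in L$ scores at least as high. Then $\hat H(B\setminus\{i\})$ precedes $\hat H(L)$ and meets $L$ exactly in $i$, so $i$ is a support point. Hence $p_j\le(1+s)/(n+1)$. Under the stated conditions, $\mathcal R^{\rm init}=\hat H(L)$ has at least $r$ elements, and no pruning occurs.

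(ii) Calibrate on $C$, and use the indicator of $\hat H(T)$ as the score. It depends only on $W$, $T$ and the seed, so it is joint-symmetric.

If $\hat H(T)\cap C=\emptyset$, then $\hat H(T)=\hat H(L)$. The p-values are $1/(c+1)$ on this set and $1$ elsewhere. Under the stated condition, BH returns this set. ∎

### A.5 Proof of Theorem 3

Let $\Omega$ contain the sets with $k_0\le|H|\le k_1$. It suffices to show that each procedure has expected loss at most $\rho\delta$ in every $\mu$-experiment, where $\rho$ is the stated constant.

Indeed, apply Lemma A.4 with $\ell(\prec,H)$ the expected loss of the procedure given $H$, and with $b(H)=\rho\,\mathbb E[d(\mathcal A,H)\mid W,H]$. This gives a random list whose law depends only on $W$ and which satisfies the bound for every $H$. By Lemma A.1, averaging over $(W,H)$ gives the bound for every $P$.

By Lemma A.2, the expected loss of each procedure is at most
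$$2\delta+\Pr\{\mathcal R\ne\hat H(L)\}.$$
It remains to bound the last probability.

**Algorithm 1.** Apply Lemma A.3 with $L=T\cup\{i\}$ and $\phi_i(H)=\mathbb I\{i\in H\}/|H|$. Then $\Phi=\Phi_i$ and $\phi_i(\hat H(L))=0$. Also $\frac12\sum_i|\phi_i(H)-\phi_i(H')|=d(H,H')$. Summing over $T$ and $i$, and using Lemma A.2,
$$\mathbb E\sum_{i\in L}\Phi_i\le\sum_{|T|=n-1}\Gamma(T)\le\frac{2n\delta}{m-2k_1}.$$
Condition (2) can fail only if $\sum_i\Phi_i>\beta-1/k_0$. Since $(m-2k_1)(\beta-1/k_0)=\alpha(n+1)\gamma$, Markov's inequality bounds this probability by $2\delta/(\alpha\gamma)$.

**Calibration symmetry.** Take $r=k_0$ in Proposition 1(i). The procedure can fail to return $\hat H(L)$ only if $s>\beta k_0-1$. In that case
$$\sum_i\Phi_i\ge\frac s{k_1}>\frac{\beta-1/k_0}\kappa,$$
which has probability at most $2\kappa\delta/(\alpha\gamma)$.

**Joint symmetry.** Take $c=\lceil m/(\alpha k_0)\rceil-1\le n$ in Proposition 1(ii). The procedure can fail only if $\hat H(T)$ meets $C$.

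Let $h(t)=\binom{m+c-t}c$, the number of choices of $C$ outside $T$ that avoid $t$ given points outside $T$. The probability that $\hat H(T)$ meets $C$ is
$$\binom nc^{-1}\sum_{|T|=n-c}\frac1{Z(T)}\sum_{H,H'\sim T}w(H)w(H')\{h(|H|)-h(|H\cup H'|)\}.$$

For $t<2k_1$ we have $h(t)/h(t+1)=1+c/(m-t)\le\Lambda_m^{1/k_1}$. Writing $d=d(H,H')$, we also have $|H'\setminus H|\le k_1d$. By convexity of $d\mapsto\Lambda_m^d$ on $[0,1]$,
$$h(|H|)-h(|H\cup H'|)\le(\Lambda_m^d-1)\,h(|H\cup H'|)\le(\Lambda_m-1)\,d\,h(|H\cup H'|).$$

Expand $h(|H\cup H'|)$ as a sum over the sets $C$ avoiding $T\cup H\cup H'$, and use $Z(T)\ge Z(T\cup C)$. The probability is then at most
$$(\Lambda_m-1)\binom nc^{-1}\sum_{T,C}\Gamma(T\cup C)=(\Lambda_m-1)\sum_{|L|=n}\Gamma(L)\le2(\Lambda_m-1)\delta.\qquad∎$$

### A.6 Proof of Theorem 4

**Validity.** Follow Section A.3. For $x\in F$, let $(H_x,G_x)$ be the chosen pair. Then $x\in G_x$ and $H_x\cap B\subseteq\{x\}$, and the rejection set $R_x$ has size $|G_x\setminus B|+1$.

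Choose $x^*\in F$ whose pair comes last, and put $L=B\setminus\{x^*\}$. For every other $x\in F$ we have $|R_x|\ge1\vee|G_x\setminus L|$, so $\Phi_x\ge1/|R_x|$. Hence $\sum_{x\in F}1/|R_x|\le\beta$, and the FDR bound follows as before.

**Risk.** Let $\Omega$ contain all pairs with $|H|\le k_1$. For a pair, define
$$\widehat{\mathrm{FDP}}(\omega)=\frac m{n+1}\cdot\frac{1+|G\cap L|}{|G\setminus L|}.$$
The set of pooled points in $D$ is a function of $W$. So, as in Section A.5, it suffices to prove the bound in every $\mu$-experiment. This time $\Pr\{\widehat{\mathrm{FDP}}(\omega)>a\mid\omega\}$ is added to $b(\omega)$.

For $L=T\cup\{i\}$, put $\phi_i(\omega)=\mathbb I\{i\in G\}f(|G\setminus T|)$, where $f(t)=1/\{1\vee(t-1)\}$. The maximum in Lemma A.3 is then $\Phi_i$. The acceptance condition becomes
$$\widehat{\mathrm{FDP}}(\hat\omega)+\frac m{n+1}\,\Xi\le\alpha,\qquad\Xi=\sum_{i\in L}\{\Phi_i-\phi_i(\hat\omega)\}\ge0.$$

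For positive integers $t,t'$ we have $f(t)\le2/t$ and $|f(t)-f(t')|\le3|1/t-1/t'|$. The second inequality need only be checked for consecutive integers. Comparing term by term with the uniform laws on $G\setminus T$ and $G'\setminus T$,
$$\frac12\sum_{i\notin T}|\phi_i(\omega)-\phi_i(\omega')|\le3\,d(G\setminus T,G'\setminus T).$$
Lemmas A.3 and A.2 now give $\mathbb E\,\Xi\le6n\delta/(m-2k_1)$.

The acceptance condition can fail only if $\widehat{\mathrm{FDP}}(\hat\omega)>a$ or $\Xi>(\alpha-a)(n+1)/m$. By Lemma A.2, the first event has probability $\Pr\{\widehat{\mathrm{FDP}}(\omega)>a\}$. By Markov's inequality, the second has probability at most $6\delta/\{(\alpha-a)(1-2k_1/m)\}$. Adding $\mathbb E\,d(\hat G\setminus L,G\setminus L)\le2\delta$ completes the proof. ∎

### A.7 Proof of Theorem 5

(i) Suppose that $|\mathcal H_1|\ge r$, and that every feature before $\theta$ is carried by at least two labelled nulls. Then $\hat H(L)=H_\theta$ and $s=0$, so Proposition 1(i) applies.

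A noise feature is carried by at most one labelled null with probability $(1-\epsilon)^n\{1+n\epsilon/(1-\epsilon)\}$. On average, $(J-1)/2$ features precede $\theta$. A union bound proves the claim.

(ii) Under $P_0$, let all points be null and all features be independent Bernoulli$(\epsilon)$. Let $E_\theta$ be the event that no labelled null carries feature $\theta$. The observed data of model $\theta$ have law $P_0(\cdot\mid E_\theta)$. With $M=\sum_\theta\mathbb I\{E_\theta\}$, the average power is at most
$$\frac1\lambda\mathbb E_0[M\,\mathbb I\{\mathcal R\ne\emptyset\}]\le\frac1\lambda\Big\{P_0(\mathcal R\ne\emptyset)+\mathbb E_0\binom M2\Big\}\le\frac{P_0(\mathcal R\ne\emptyset)}\lambda+\frac\lambda2.$$

It remains to show that $P_0(\mathcal R\ne\emptyset)\le\eta/(1-2e\eta/\alpha)$. Condition on $c=|\mathcal C|$. No rejection is possible unless $c+1\ge1/\alpha$, so assume this.

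Sort the $m+c$ scored points by decreasing score, breaking ties at random. Under $P_0$, the positions of the calibration points form a uniform $c$-subset. The same holds for the procedures of Remark 1, if the revealing is continued to the end and read backwards.

Put $\tau=m/\{\alpha(c+1)\}$ and $q=c/(m+c)$, so that $(1-q)^\tau\le\eta$. A rejection requires an initial segment with $v\le c$ calibration points and at least $u_v=\lceil\tau(v+1)\rceil$ test points, where $u_v\le m$. The first $t_v=u_v+v$ positions then contain at most $v$ calibration points.

For $v=0$, this has probability at most $(1-q)^{u_0}\le\eta$.

For $1\le v\le c$, we have $u_vc\ge vm$, which means $v\le t_vq$. Hoeffding's bound for sampling without replacement (Hoeffding, 1963, Theorems 1 and 4) then bounds the probability by
$$\Big(\frac{t_vq}v\Big)^v\Big(\frac{t_v(1-q)}{u_v}\Big)^{u_v}\le\Big(\frac{e\,t_vq}v\Big)^v\eta^{v+1}.$$
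Finally, $t_vq\le(v+1)(\tau+1)q\le(v+1)/\alpha\le2v/\alpha$. Summing over $v$ gives
$$P_0(\mathcal R\ne\emptyset)\le\sum_{v\ge0}\Big(\frac{2e}\alpha\Big)^v\eta^{v+1}=\frac\eta{1-2e\eta/\alpha}.\qquad∎$$
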